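\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Pow}{\operatorname{Power}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hS}{\hat{S}}

\title{Powerful Knockoffs Can Be NP-Hard to Sample\\ When the Sequential CRT Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Cand\`es argued that their sequential conditional randomization test (CRT) improves on model-X knockoffs in power and in ease of sampling. We show how large this advantage can be. We construct explicit pairwise Markov random fields on $p$ covariates, each a bit string of polynomial length, with a response that is linear in the leading bits of $k$ randomly placed covariates. Fix a false discovery rate (FDR) level $q\le 0.1$ and let $k\ge 4/q$. The sequential CRT with a marginal statistic runs in polynomial time, controls the FDR, and has high power with $O(k\log(ep/k))$ observations. Exact knockoffs with the same power guarantee exist. Yet unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time sampler that retains the knockoff FDR guarantee, for all statistics, responses and levels, has power at most $6q+o(1)$ with $o(kp)$ observations on a sequence of these models. No exchangeability, exact or approximate, is assumed of the sampler. For $k$ proportional to $p$, the sample sizes differ by a factor of order $p$. This order is the largest possible in the following sense. In any model where a sequential CRT with threshold at most $0.1$ has high power and selects at most $2k$ variables on average, knockoffs built from the same conditional samplers have high power with $O(p)$ times as many observations.
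\end{abstract}

\section{Introduction}
Peres \cite{peres} put the lesson of Bell's theorem in the title of a paper:
\begin{quote}
Unperformed experiments have no results.
\end{quote}
Model-X inference runs on unperformed experiments. It asks what value a covariate might have taken and compares that value with the observed one. The conditional randomization test asks this about one covariate at a time. Knockoffs answer for all covariates at once, and every mixture of observed and imagined values must be plausible. This paper measures the price of the second requirement.

Formally, we observe $n$ independent copies of $(X,Y)$, arranged in a matrix $\bX$ and a vector $\bY$. The law of $X=(X_1,\dots,X_p)$ is known. Variable $j$ is null if $X_j$ is independent of $Y$ given $X_{-j}$. Let $S$ be the set of nonnulls and $k=|S|$. For a selected set $\hS$, put
\[
\FDP=\frac{|\hS\setminus S|}{|\hS|\vee 1},\qquad \FDR=\EE\,\FDP,\qquad \Pow=\frac{\EE|\hS\cap S|}{k}.
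\]
Throughout, the target level $q\in(0,1/10]$ is fixed, and constants in $O(\cdot)$ may depend on $q$ and on the target power.

\subsection{The sequential CRT}
The procedure of Li and Cand\`es \cite{lc} starts from the CRT of \cite{cfjl}. For each $j$, it draws columns $\bX_j^{(1)},\dots,\bX_j^{(B)}$ from the law of $\bX_j$ given $\bX_{-j}$. All draws are independent given the data. With $\bX_j^{(0)}=\bX_j$, it computes statistics $T_j^{(0)},\dots,T_j^{(B)}$ from these $B+1$ columns, $\bX_{-j}$ and $\bY$, by a rule under which permuting the columns permutes the statistics. The $p$-value $p_j$ is the rank of $T_j^{(0)}$ from the top, with ties broken at random, divided by $B+1$. A null $p$-value is uniform on $\{1/(B+1),\dots,1\}$.

The variables are then sorted by decreasing scores $z_j$. In the \emph{symmetric} version, $z_j$ is a function of the same inputs that is invariant under permutations of the $B+1$ columns. In the \emph{split} version, it comes from a separate fold of the data. Finally, Selective SeqStep+ \cite{bc}, with threshold $c$ and level $q'$, finds the longest initial segment in which
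\begin{equation}\label{eq:seqstep}
\frac{1+\#\{j:p_j>c\}}{\#\{j:p_j\le c\}\vee1}\le\frac{1-c}{c}\,q',
\end{equation}
and selects its members with $p_j\le c$. We use two known guarantees.

\begin{theo}[{\cite[Theorem 3]{bc}; \cite[Section 2.3]{lc}}]\label{th:known}
Suppose that the ordering is fixed and that each null $p$-value is stochastically no smaller than a uniform variable.
\begin{enumerate}
\item[(a)] If the null $p$-values are i.i.d.\ and independent of the nonnull ones, then $\FDR\le q'$.
\item[(b)] Under arbitrary dependence, if $(1-c)q'<c$ and $p\ge3$, then $\FDR\le(q'+c(1-q'))\log p$.
\end{enumerate}
\end{theo}

\subsection{Knockoff filters}
A \emph{sampler} is any randomized map from $\bX$ to a matrix $\tX$ whose entries lie in the same alphabets. It does not see $\bY$, and it may treat the rows jointly. A \emph{statistic} is a vector $W(\bX,\tX,\bY)\in\mathbb{R}^p$ such that exchanging the columns $\bX_j$ and $\tX_j$ changes the sign of $W_j$ and nothing else. It may use an independent random seed. The knockoff filter at level $q'$ selects $\{j:W_j\ge\tau\}$, where $\tau$ is the smallest nonzero value among the $|W_j|$ with
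\begin{equation}\label{eq:filter}
\frac{1+\#\{j:W_j\le-\tau\}}{\#\{j:W_j\ge\tau\}\vee1}\le q'.
\end{equation}
If there is no such value, nothing is selected. In \eqref{eq:seqstep} and \eqref{eq:filter}, $q'=q$ unless we say otherwise.

A sampler is \emph{exact} if the law of $(\bX,\tX)$ is invariant under each column exchange. We call it \emph{safe} if the filter has $\FDR\le q'$ for every level $q'\in(0,1)$, every statistic and every law of $Y$ given $X$. Exact samplers are safe \cite{cfjl,hj}. Safety is the property that lets a user choose any importance statistic without further analysis.

\subsection{Challenges and our contribution}
In their discussion, Li and Cand\`es name two advantages of their method over knockoffs: it was more powerful in their simulations, and its copies are usually easier to draw. They leave a theoretical account of the power gain open. We show that the second advantage can by itself produce a gap of order $p$ in sample size. There are three obstacles.

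The first is that the sampler knows the model. Bates, Cand\`es, Janson and Wang \cite{bcjw} proved an exponential query lower bound for exact samplers that see the density only through an oracle. Such a bound does not apply to an algorithm that reads a formula for the density. We give the sampler a complete description of a pairwise Markov random field and reduce from an NP-complete problem. In the hard instances, there are exact knockoffs that redraw the relevant bit of every covariate independently. An exact sampler that changes even two of these bits in the same row has solved the problem.

The second obstacle is that exchangeability is only a sufficient condition for FDR control. Approximate samplers are widely used and can have guarantees \cite{bcs}, so a bound for exact knockoffs leaves a way out. Our main bounds assume only safety. If a sampler changes many relevant bits in one row without solving the problem, we construct a statistic that is certain to make a false discovery under the global null (Section~\ref{sec:lower}). Zhang \cite{zhang} showed that suitably designed dependence among the signs of $W$ can drive the FDR of \eqref{eq:filter} close to one. Here the sampler chooses the dependence, and our statistic must succeed against every choice.

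The third obstacle is that the sequential CRT must itself be valid in the example, although CRT $p$-values are generally dependent. We arrange for the null $p$-values to be exactly independent (Section~\ref{sec:model}). The device is the nonlocal box of Popescu and Rohrlich \cite{pr}, with its product replaced by a bilinear map. Its no-signalling property makes resampling easy, and the four-term identity behind the inequality of Clauser, Horne, Shimony and Holt \cite{chsh} obstructs knockoffs.

Section~\ref{sec:small} treats exact knockoffs for covariates with only four values. Section~\ref{sec:converse} gives the matching upper bound of order $p$.

Purely statistical gaps were known before. Wang and Janson \cite{wj} compare the asymptotic power of the CRT and knockoffs for particular statistics. Xiao Li and Fithian \cite{lf} give Gaussian linear models in which every fixed-X knockoff filter needs signals larger by roughly $\sqrt p$, so a statistical loss of the order found here already appears in their work. To our knowledge, the computational gap in an explicit model and the power bounds for all safe samplers are new.

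\section{A model in which resampling is easy}\label{sec:model}

\subsection{The construction}
Let $F=(f_1,\dots,f_r)$ be polynomials of degree at most two over $\FF$ in the unknowns $w_1,\dots,w_m$. Deciding whether $F(w)=0$ has a solution is NP-complete \cite{fy}. With $w_0=1$, write $f_h(w)=\sum_{0\le a\le b\le m}f_{hab}w_aw_b$. Define a bilinear map $\Phi:\FF^{m+1}\times\FF^{m+1}\to\FF^{m+r}$ by
\[
\Phi(x,y)=\Big((x_0y_a+x_ay_0)_{1\le a\le m},\ \big(\textstyle\sum_{a\le b}f_{hab}x_ay_b\big)_{1\le h\le r}\Big).
\]
If $x_0=y_0=1$, the first block vanishes exactly when $x=y$. Hence, for such $x$ and $y$,
\begin{equation}\label{eq:phi}
\Phi(x,y)=0\iff x=y=(1,w)\text{ with }F(w)=0.
\end{equation}

Draw $v_1,\dots,v_p$ independently and uniformly from $\FF^{m+1}$. For each $j<l$, independently draw $u_{jl}$ uniformly from $\FF^{m+r}$, and set $u_{lj}=u_{jl}+\Phi(v_j,v_l)$. The $j$th covariate and its \emph{sign} are
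\[
X_j=\big(v_j,(u_{jl})_{l\ne j}\big),\qquad \xi(X_j)=(-1)^{v_{j,0}}.
\]
One may store $X_j$ as a real number with this sign. We apply $\xi$ to columns entrywise. For $j<l$, call two values of $X_j$ and $X_l$ \emph{compatible} if the residual
\begin{equation}\label{eq:residual}
u_{jl}+u_{lj}+\Phi(v_j,v_l)
\end{equation}
is zero. The law $P_F$ of $X$ is uniform on the configurations in which all pairs are compatible. It is therefore a pairwise Markov random field.

Given $X_{-j}$, each value of $v_j$ has exactly one compatible completion $(u_{jl})_{l\ne j}$. So to resample $X_j$, we draw $v_j$ uniformly and solve for the rest. Both $P_F$ and its conditionals can thus be sampled in polynomial time, and
\begin{equation}\label{eq:nosignal}
\xi(X_j)\text{ is uniform on }\{\pm1\}\text{ and independent of }X_{-j}.
\end{equation}

For power calculations, the response is
\begin{equation}\label{eq:response}
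Y=\theta\sum_{j\in S}\xi(X_j)+\varepsilon,\qquad \theta=k^{-1/2},
\end{equation}
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. By \eqref{eq:nosignal}, the nonnulls are exactly the members of $S$. Power is averaged over a uniformly random set $S$ of size $k$. The sampler does not know $S$. In all our lower bounds, the statistic may know it.

\subsection{The sequential CRT succeeds}

\begin{theo}[Validity and power]\label{th:crt}
Let $X\sim P_F$, $c=1/(B+1)$ and $T_j^{(b)}=|\langle\xi(\bX_j^{(b)}),\bY\rangle|/n$.
\begin{enumerate}
\item[(a)] For any $B\ge1$, the symmetric version with $z_j=\max_bT_j^{(b)}$ has $\FDR\le q$ for every law of $Y$ given $X$.
\item[(b)] Let $p\ge 3$. Run the split version on two folds of size $n$, with $B+1=\lceil 2q^{-1}\log p\rceil$ and $q'=c$. Take $z_j$ to be $T_j^{(0)}$ computed on the ordering fold. Then $\FDR\le q$ for every law of $Y$ given $X$, and this remains true for any other choice of statistics and scores.
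\end{enumerate}
Under \eqref{eq:response} with $k\ge4/q$, both procedures satisfy, for every $S$,
\begin{equation}\label{eq:power}
\Pow\ge1-\frac{8(B+2)p}{qk}\,e^{-n/(16k)}.
\end{equation}
\end{theo}

The proof is in Appendix~\ref{app:crt}. With the values $B=9$ and $c=0.1$ recommended in \cite{lc}, part (a) needs $O(k\log(ep/k))$ observations. Part (b) has a guarantee that, like safety, covers every statistic. It costs $O(k\log\log p)$ further observations.

\subsection{Powerful knockoffs exist}

\begin{prop}\label{prop:exist}
If $F$ has a solution, there is an exact sampler for $P_F$ whose signs $\xi(\tilde X_1),\dots,\xi(\tilde X_p)$ are i.i.d.\ uniform and independent of $X$. Given a solution, it runs in polynomial time. For $k\ge 4/q$ and a marginal statistic, its filter satisfies \eqref{eq:power} with $B=1$.
\end{prop}

\begin{proof}
Let $F(w)=0$ and $d=(1,w)$, so that $\Phi(d,d)=0$. Define a map $g_j$ that alters only the $j$th covariate. It adds $d$ to $v_j$, adds $\Phi(d,v_l)$ to $u_{jl}$ for $l>j$, and adds $\Phi(v_l,d)$ to $u_{jl}$ for $l<j$. This involution preserves every residual, so it preserves $P_F$.

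Because $\Phi(d,d)=0$, the increments in $g_j$ do not change when $d$ is added to any $v_l$. Hence the $g_j$ commute. Moreover, for $t\in\FF^p$ and $g^t=\prod_jg_j^{t_j}$, the $j$th coordinate of $g^tx$ equals that of $g_j^{t_j}x$.

Independently for each row, draw $t$ uniformly and put $\tilde X=g^tX$. Exchanging the $j$th coordinates turns $(X,g^tX)$ into $(X',g^tX')$, where $X'=g_j^{t_j}X$. Given $t$, the vector $X'$ has law $P_F$, so the sampler is exact. Its signs are $(-1)^{t_j}\xi(X_j)$, which have the stated law. The power bound is proved in Appendix~\ref{app:crt}.
\end{proof}

\section{Lower bounds without exchangeability}\label{sec:lower}

Fix an arbitrary sampler for $P_F$. Let
\[
D_i=\{j:\xi(X_{ij})\ne\xi(\tilde X_{ij})\}
\]
be the set of signs that it changes in row $i$. Write $v_{ij}$ and $\tilde v_{ij}$ for the $v$-parts of $X_{ij}$ and $\tilde X_{ij}$. Put $L=\lceil1/q\rceil$ and $M=3L^3$, and define
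\begin{align*}
\cE&=\{v_{ij}+\tilde v_{ij}=(1,w)\text{ with }F(w)=0,\text{ for some }i,j,w\},\qquad \eta=\PP(\cE),\\
\cG&=\{|D_i|\ge M\text{ for some }i\}.
\end{align*}
On $\cE$, the sampler has solved $F$.

Sort the two columns $\bX_j,\tX_j$ lexicographically as $\bA_j^0,\bA_j^1$, and define the bit $s_j$ by $\bX_j=\bA_j^{s_j}$. If the columns are equal, let $s_j$ be an independent fair bit. The collection $\bA=(\bA_j^0,\bA_j^1)_{j\le p}$ is unchanged by column exchanges. It determines the sets $D_i$ and the events $\cE$ and $\cG$.

\subsection{Many changes in one row force a discovery}

\begin{lemm}\label{lem:four}
Outside $\cE$, if $j<l$ both lie in $D_i$, then at least one of the four pairs in $\{X_{ij},\tilde X_{ij}\}\times\{X_{il},\tilde X_{il}\}$ is incompatible.
\end{lemm}

\begin{proof}
Add the four residuals \eqref{eq:residual}. Each $u$-term appears twice and cancels. By bilinearity, the sum is $\Phi(v_{ij}+\tilde v_{ij},\,v_{il}+\tilde v_{il})$. Both arguments have leading coordinate one, so by \eqref{eq:phi} the sum is nonzero outside $\cE$.
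\end{proof}

Thus $\bA$ rules out a value of $(s_j,s_l)$ for each pair in $D_i$. This need not identify any single bit. It is nevertheless enough to satisfy \eqref{eq:filter}.

\begin{lemm}\label{lem:guess}
Let $\mathcal F\subseteq\{0,1\}^M$ be nonempty, and suppose that no two coordinates take all four joint values on $\mathcal F$. There is an ordered list of distinct coordinates, with a guess for each, such that for every $\sigma\in\mathcal F$ some initial segment of the list has
\[
1+\#\{\text{wrong guesses}\}\le q\cdot\#\{\text{right guesses}\}.
\]
\end{lemm}

\begin{proof}
By relabelling the two values of each coordinate, assume that $0\in\mathcal F$. Place $j$ above $l$ if $\sigma_j\ge\sigma_l$ for all $\sigma\in\mathcal F$, ordering identical coordinates by index. This is a partial order. Two incomparable coordinates take the values $(0,0)$, $(0,1)$ and $(1,0)$, so they never take $(1,1)$.

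A partial order whose longest chain has $h$ elements is a union of $h$ antichains: repeatedly remove the maximal elements. Since $L\ge10$, we have $M>2L(L^2+2L)$. So there is an antichain of size $2L+1$ or a chain of size $L^2+2L$.

On such an antichain, guess $0$ everywhere. At most one guess is wrong and at least $2L$ are right. This suffices, since $2\le2Lq$.

On such a chain, list the coordinates from the top, so that every $\sigma\in\mathcal F$ is nonincreasing along the list. Guess $1$ for the first $L$ coordinates and $0$ for the other $L(L+1)$. If the $L$th coordinate of the list equals $1$, the first $L$ guesses are all right, and $1\le Lq$. Otherwise the last $L(L+1)$ guesses are all right. The whole list then qualifies, since $1+L\le L(L+1)q$.
\end{proof}

\begin{lemm}\label{lem:attack}
There is a statistic $W^\circ$, not depending on $\bY$, whose filter makes a selection almost surely on $\cG\setminus\cE$. Consequently, every safe sampler has $\PP(\cG)\le q+\eta$.
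\end{lemm}

\begin{proof}
On $\cG\setminus\cE$, take the first row $i$ with $|D_i|\ge M$ and the first $M$ members of $D_i$. Let $\mathcal F$ be the set of bit vectors $\sigma$, indexed by these members, for which the row-$i$ entries of the columns $\bA_j^{\sigma_j}$ are pairwise compatible. It contains the restriction of $s$, because the observed row lies in the support of $P_F$. By Lemma~\ref{lem:four}, Lemma~\ref{lem:guess} applies. It gives a list $j_1,j_2,\dots$ and guesses, which we choose as functions of $\bA$.

Set $W^\circ_{j_a}=M+1-a$ if the guess for $j_a$ equals $s_{j_a}$, and $W^\circ_{j_a}=-(M+1-a)$ otherwise. Set all other entries to zero. Set $W^\circ=0$ outside $\cG\setminus\cE$, and on inputs for which $\mathcal F$ is empty. Exchanging the columns of a listed variable $j$ flips $s_j$ and fixes $\bA$, so $W^\circ$ is a statistic. By Lemma~\ref{lem:guess}, \eqref{eq:filter} holds at some threshold on $\cG\setminus\cE$.

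When $Y$ is independent of $X$, the FDR is the probability of making a selection. Safety therefore gives $\PP(\cG\setminus\cE)\le q$.
\end{proof}

\subsection{Few nonnulls}
The next theorem assumes nothing about the sampler. It converts power into false discoveries.

\begin{theo}[Arbitrary samplers]\label{th:few}
Let $X\sim P_F$. Take any sampler and any statistic $W$, and let $\Pow$ be the power of the filter under \eqref{eq:response}. There is a statistic $W^*$ whose FDR, for a standard Gaussian response independent of $X$, is at least
\[
\Pow-\eta-\frac{Mnk}{p}.
\]
In particular, every safe sampler has $\Pow\le q+\eta+Mnk/p$.
\end{theo}

\begin{proof}
Let $\boldsymbol\varepsilon$ be the noise vector in \eqref{eq:response}, and use it also as the independent response. For each set $S$ of size $k$, define
\[
W^S(\bX,\tX,\boldsymbol\varepsilon)=
\begin{cases}
W^\circ(\bX,\tX)&\text{on }\cG,\\
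W\big(\bX,\tX,\ \boldsymbol\varepsilon+\theta\sum_{j\in S}\xi(\bA_j^0)\big)&\text{on }\cG^c.
\end{cases}
\]
This is a statistic, because column exchanges preserve $\cG$ and $\bA$.

Let $J=\bigcup_iD_i$. If $S\cap J=\emptyset$, the last argument of $W$ above is exactly the response \eqref{eq:response}. Let $\hS$ be the set selected by $W$ under \eqref{eq:response}. Averaged over $S$, the FDR of $W^S$ is then at least
\[
\PP(\cG\setminus\cE)+\PP(\cG^c,\ S\cap J=\emptyset,\ \hS\ne\emptyset)
\ \ge\ \PP(\hS\ne\emptyset)-\eta-\PP(\cG^c,\ S\cap J\ne\emptyset).
\]
On $\cG^c$ we have $|J|\le Mn$, and $S$ is independent of $(\bX,\tX)$. So the last probability is at most $Mnk/p$. Also $\PP(\hS\ne\emptyset)\ge\Pow$. Take $W^*=W^S$ for a set $S$ that attains at least the average.
\end{proof}

For fixed $k\ge4/q$, the sequential CRT has power tending to one with $O(\log p)$ observations. A safe sampler with $\eta\to0$ has power at most $q+o(1)$ with $o(p)$ observations.

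\subsection{Any number of nonnulls}
For large $k$, Theorem~\ref{th:few} is wasteful, since it simulates the contribution of every nonnull. Simulating only a few of them gives the right order.

\begin{theo}[Safe samplers]\label{th:many}
Consider any sequence of models $P_F$ with response \eqref{eq:response}, safe samplers and statistics. If $\eta\to0$ and $n=o(kp)$, then $\limsup\Pow\le6q$.
\end{theo}

The proof is in Appendix~\ref{app:many}. If $F$ has no solution, then $\eta=0$, and Theorems~\ref{th:few} and~\ref{th:many} apply to samplers with unlimited running time. The simplest case is the single equation $1=0$ with $m=0$. Then $\Phi(x,y)=xy$, and each pair of covariates shares one Popescu--Rohrlich box.

\subsection{Computational hardness}
We now take $p$ to be the length of the description of $F$, encoded so that $m,r\le p$. Each covariate then has $O(p^2)$ bits. A \emph{polynomial-time sampler} is a randomized algorithm that receives $F$, $k$ and $\bX$, and returns $\tX$ in time polynomial in $p$ and $n$. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-complete problems have no randomized polynomial-time algorithms.

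\begin{theo}[Hardness]\label{th:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every polynomial-time sampler there is a sequence of solvable systems $F$, with $p\to\infty$, along which $\eta\to0$ uniformly over $k\le p$ and $n\le p^2$. If the sampler is safe on these models, then for every choice of statistics:
\begin{enumerate}
\item[(a)] $\limsup\Pow\le q$ when $nk=o(p)$;
\item[(b)] $\limsup\Pow\le6q$ when $n=o(kp)$.
\end{enumerate}
On the same models, for $k\ge4/q$, the sequential CRT of Theorem~\ref{th:crt} and the exact knockoffs of Proposition~\ref{prop:exist} satisfy \eqref{eq:power}.
\end{theo}

\begin{proof}
Suppose there is no such sequence. Then there is $\gamma>0$ such that every sufficiently long solvable $F$ has $\eta\ge\gamma$ for some $k\le p$ and $n\le p^2$.

Given $F$, do the following $\lceil2/\gamma\rceil$ times for each such pair $(k,n)$. Simulate $\bX$ from $P_F$, run the sampler, and test whether some $v_{ij}+\tilde v_{ij}$ equals $(1,w)$ with $F(w)=0$. This takes polynomial time. It never succeeds on an unsolvable system, and it succeeds with probability at least $1-e^{-2}$ on a sufficiently long solvable one. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction.

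The remaining claims follow from Theorems~\ref{th:crt}--\ref{th:many} and Proposition~\ref{prop:exist}.
\end{proof}

\section{Exact knockoffs and small alphabets}\label{sec:small}
For exact samplers, the terms $q$ and $6q$ can be removed when $k$ is large.

\begin{prop}\label{prop:exact}
Let the covariates take finitely many values, and let the response be \eqref{eq:response} for a $\{\pm1\}$-valued function $\xi$. Suppose that a sampler is exact, and that $\max_i|D_i|\le\alpha$ outside an event of probability $\eta$ determined by $\bA$. Then every statistic has
\[
\frac{\EE|\hS\cap S|}{k}\le\eta+\frac{11}{k}+\frac{3n\alpha}{kp}.
\]
\end{prop}

The proof is in Appendix~\ref{app:exact}. For an exact sampler, every mixture of a row and its knockoff lies in the support almost surely. Under $P_F$, Lemma~\ref{lem:four} therefore gives $\alpha=1$ outside $\cE$. So in Theorem~\ref{th:hard}(b), the power of an exact sampler tends to zero if $k\to\infty$.

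Long bit strings are also unnecessary for exact samplers. Let $G$ be a graph on $\{1,\dots,p\}$ with independence number $\alpha(G)$. Let $X_j=(v_j,u_j)\in\FF^2$ and $\xi(X_j)=(-1)^{v_j}$. Let $Q_G$ be the uniform law on the solutions of
\begin{equation}\label{eq:global}
\sum_ju_j+\sum_{\{j,l\}\in E(G)}v_jv_l=0.
\end{equation}
This is a multiparty box of the kind studied by Barrett and Pironio \cite{bp}.

\begin{theo}[Four-valued covariates]\label{th:four}
Theorem~\ref{th:crt} holds with $Q_G$ in place of $P_F$. Moreover:
\begin{enumerate}
\item[(a)] A law on subsets of $\{1,\dots,p\}$ is the law of $D_1$ for some exact sampler if and only if it is supported on independent sets of $G$.
\item[(b)] Every exact sampler and statistic have $\Pow\le11/k+3n\alpha(G)/(kp)$.
\item[(c)] The largest value of $\EE|D_1|$ over exact samplers is $\alpha(G)$. Fix $\gamma\in(0,1)$ and take $n=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time exact sampler has $\EE|D_1|\ge\alpha(G)/p^{1-\gamma}$ for all $G$.
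\end{enumerate}
\end{theo}

\begin{proof}
Given $X_{-j}$, each value of $v_j$ determines exactly one $u_j$. So \eqref{eq:nosignal} holds, and this is the only property of $P_F$ used in the proof of Theorem~\ref{th:crt}.

For (a), suppose that an exact sampler changes the signs at both ends of an edge $\{j,l\}$. The four rows obtained from $X$ by substituting knockoffs at a subset of $\{j,l\}$ all satisfy \eqref{eq:global} almost surely. But their left-hand sides add up to $(v_j+\tilde v_j)(v_l+\tilde v_l)=1$, so this has probability zero.

Conversely, let $g_j$ flip $v_j$ and add $\sum_{l:\{j,l\}\in E(G)}v_l$ to $u_j$. This involution preserves $Q_G$. Within an independent set $I$, none of these maps affects the increments of another. Draw $I$ from the given law, independently of $X$, and put $\tilde X=(\prod_{j\in I}g_j)X$. The set of changed signs is $I$, and exactness follows as in Proposition~\ref{prop:exist}.

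Part (b) follows from (a) and Proposition~\ref{prop:exact}. The first claim of (c) follows from (a). For the second, put $a=\alpha(G)/p^{1-\gamma}\ge1/p$. Since $|D_1|\le p$, such a sampler has $\PP(|D_1|\ge a/2)\ge1/(2p^2)$. We can simulate $Q_G$ in polynomial time, so $4p^2$ runs find an independent set of size at least $a/2$ with probability at least $1-e^{-2}$. For large $p$, this approximates $\alpha(G)$ within a factor $p^{1-\gamma/2}$. That task is NP-hard for every $\gamma>0$ by a theorem of Zuckerman \cite{zuck}.
\end{proof}

\section{A factor of order $p$ suffices}\label{sec:converse}
A sampler can always resample one covariate per row and copy the others. Giving different variables their nontrivial knockoffs in different batches of rows is an idea of Huang and Janson \cite{hj}. It turns a powerful sequential CRT into a powerful knockoff filter.

\begin{theo}[Converse]\label{th:converse}
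Let $(X,Y)$ have any distribution with $k\ge4/q$ nonnulls, and let $0<\delta\le1/10$. Suppose that a sequential CRT with $c\le1/10$, run on $n$ observations, has $\Pow\ge1-\delta$ and $\EE|\hS|\le2k$. Put $K=\lceil1152\log(24/(q\delta))\rceil$. Then there are an exact sampler and a statistic whose filter has power at least $1-5\delta$ on $K(p+1)n$ observations. For each row, the sampler makes at most one draw from a conditional law of $X_j$ given $X_{-j}$.
\end{theo}

The proof is in Appendix~\ref{app:converse}. To see that the bounds match, take $k=\lceil p/2\rceil$, $B=9$ and $\delta=1/20$ in Section~\ref{sec:model}. The sequential CRT has power at least $0.95$ at a sample size $n_0$ of order $k$, and $|\hS|\le2k$ holds trivially. By Theorem~\ref{th:converse}, polynomial-time exact knockoffs reach power $0.75$ with $O(pn_0)$ observations. With $o(pn_0)$ observations, a safe sampler has power at most $0.6+o(1)$ whenever $\eta\to0$. The last condition holds for every sampler on unsolvable systems, and for polynomial-time samplers on the solvable systems of Theorem~\ref{th:hard}.

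\section{Discussion}

\paragraph{Scope of the lower bounds}
Our bounds concern samplers for the full covariate vector that do not see the response. They do not cover pipelines that first screen variables using pilot responses, or that first discard part of each covariate. Indeed, an analyst who knows that only the signs matter in \eqref{eq:response} can draw independent signs and use only statistics of the signs. That sampler is not safe for $X$, and with the marginal statistic it amounts to the sequential CRT with $B=1$. The results are also worst-case statements, and imply no difficulty for Gaussian or hidden Markov covariates.

\paragraph{Positive densities}
The zeros of $P_F$ are not essential. For each $j<l$, replace $u_{lj}$ with probability $\gamma>0$ by an independent uniform vector. The density becomes a strictly positive product of functions of the residuals. Theorem~\ref{th:crt} and Proposition~\ref{prop:exist} keep their proofs. In Lemma~\ref{lem:attack}, the selection is still made whenever all observed residuals vanish. Hence Theorems~\ref{th:few} and~\ref{th:many} hold with $\eta+np^2\gamma$ in place of $\eta$.

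\paragraph{Simpler covariates}
Our bounds for safe samplers use pairwise interactions and large alphabets. Theorem~\ref{th:four} uses four values, but it has a global constraint and needs exactness. We do not know whether safe samplers face a comparable computational gap on bounded alphabets, for example in Ising models.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:crt}}\label{app:crt}

\paragraph{FDR control}
If $j$ is null, then $\xi(X_j)$ is independent of $Y$ given $X_{-j}$. Together with \eqref{eq:nosignal}, this makes it independent of $(X_{-j},Y)$. Hence the null sign columns are i.i.d.\ uniform, and independent of $\bY$ and the nonnull sign columns. By \eqref{eq:nosignal} again, the sign columns of all copies are i.i.d.\ uniform and independent of the data.

Condition on $\bY$ and on the statistics of the nonnulls. The variables $T_j^{(b)}$, for null $j$ and $0\le b\le B$, are then i.i.d. With random tie-breaking, the rank of $T_j^{(0)}$ is uniform and independent of $\max_bT_j^{(b)}$. So the null $p$-values remain i.i.d.\ uniform on their grid after we also condition on the ordering and on the nonnull $p$-values. Theorem~\ref{th:known}(a) gives part (a).

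For part (b), condition on the ordering fold. Since $q'=c$, Theorem~\ref{th:known}(b) applies and gives $\FDR\le2c\log p\le q$.

\paragraph{Power}
Each statistic is the absolute value of an average of $n$ independent products of a sign and $Y$. The mean is $\theta$ for an observed nonnull column, and zero for a null column or a copy. In each case, the centered product is distributed as $\varepsilon$ plus $\theta$ times a sum of at most $k$ independent signs. It is therefore sub-Gaussian with variance proxy $2$. So each average deviates from its mean by $\theta/2$ or more with probability at most $2e^{-n/(16k)}$.

Call $j$ \emph{bad} if this happens for one of its at most $B+2$ averages, and let $N$ count the bad variables. Then $\EE N\le2(B+2)pe^{-n/(16k)}$. A nonnull that is not bad has $z_j>\theta/2$ and $p_j=c$. A null that is not bad has $z_j<\theta/2$. If $N\le qk/4$, the ratio in \eqref{eq:seqstep} on the segment $\{j:z_j>\theta/2\}$ is at most
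\[
\frac{1+N}{k-N}\le\frac{qk/2}{k/2}=q,
\]
where we used $k\ge4/q$. The right side of \eqref{eq:seqstep} is $Bq\ge q$ in (a) and $1-c\ge q$ in (b). So every nonnull that is not bad is selected when $N\le qk/4$. In all cases, therefore, $|\hS\cap S|\ge k-4N/q$. Taking expectations proves \eqref{eq:power}.

For Proposition~\ref{prop:exist}, put $\bX_j^{(1)}=\tX_j$ and $W_j=(T_j^{(0)}\vee T_j^{(1)})\sgn(T_j^{(0)}-T_j^{(1)})$. A nonnull that is not bad has $W_j>\theta/2$, and a null that is not bad has $|W_j|<\theta/2$. The same calculation applies to \eqref{eq:filter}. \qed

\subsection{Proof of Theorem~\ref{th:many}}\label{app:many}
Along a subsequence with bounded $k$, Theorem~\ref{th:few} gives the claim. So assume that $k\to\infty$. Fix $\delta\in(0,1)$ and $t\ge2/(q\delta)$, and consider $k\ge t$. Run the filter under \eqref{eq:response}, with threshold $\tau$ (infinite if nothing is selected). Put
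\[
a=\#\{j\in S:W_j\ge\tau\},\qquad b=\#\{j\in S:W_j\le-\tau\},\qquad H=\{a\ge\delta k,\ \FDP\le1/2\}.
\]
Safety and Markov's inequality give $\PP(\FDP>1/2)\le2q$. Hence
\begin{equation}\label{eq:m1}
\Pow\le\delta+2q+\PP(H).
\end{equation}
On $H$ we have $|\hS|\le2a$, so \eqref{eq:filter} gives $b\le2qa$.

\paragraph{Restricting to a few nonnulls}
Form $S'$ by keeping each member of $S$ independently with probability $t/k$. Let $H'$ be the event that the filter at level $3q$, applied to $(W_j\one\{j\in S'\})_j$, makes a selection. Let $a'$ and $b'$ be the counts $a$ and $b$ restricted to $S'$, and put $Z=3qa'-b'$. If $Z\ge1$, then $H'$ occurs.

Condition on everything except $S'$. On $H$, the variable $Z$ has mean $(t/k)(3qa-b)\ge q\delta t\ge2$ and variance at most $t$. Chebyshev's inequality gives
\begin{equation}\label{eq:m2}
\PP(H\setminus H')\le\frac{4}{q^2\delta^2t}.
\end{equation}

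\paragraph{Turning them into nulls}
For fixed $S$ and $S'$, consider the response
\[
\bY^-=\theta\sum_{j\in S\setminus S'}\xi(\bX_j)+\boldsymbol\varepsilon,
\]
under which every member of $S'$ is null. Put $\bY^*=\bY^-+\theta\sum_{j\in S'}\xi(\bA_j^0)$. The vector with entries $W_j(\bX,\tX,\bY^*)\one\{j\in S'\}$ is a statistic of $(\bX,\tX,\bY^-)$, and its filter can select only nulls. By safety, this filter makes a selection at level $3q$ with probability at most $3q$.

Given $(\bX,\tX,S,S')$, the vectors $\bY^*$ and $\bY$ are Gaussian with identity covariance. Let $\Delta$ be the difference of their means. Their total variation distance is at most $\|\Delta\|/2$. On $\cG^c$,
\[
\|\Delta\|^2\le4\theta^2\sum_i|D_i\cap S'|^2\le\frac{4M}{k}\sum_i|D_i\cap S'|.
\]
The set $S'$ is independent of $(\bX,\tX)$ and contains each $j$ with probability $t/p$. Hence $\EE[\|\Delta\|^2\one_{\cG^c}]\le4M^2nt/(kp)$. By the Cauchy--Schwarz inequality,
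\begin{equation}\label{eq:m3}
\PP(H'\cap\cG^c)\le3q+M\sqrt{\frac{nt}{kp}}.
\end{equation}

Lemma~\ref{lem:attack} gives $\PP(\cG)\le q+\eta$. Combining this with \eqref{eq:m1}--\eqref{eq:m3},
\[
\Pow\le6q+\eta+\delta+\frac{4}{q^2\delta^2t}+M\sqrt{\frac{nt}{kp}}.
\]
Take the upper limit along the sequence, then let $t\to\infty$, and finally let $\delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Condition on $S$, on the seed of the statistic, and on a value of $\bA$ outside the exceptional event. By exactness, the bits $s_j$ are independent and fair. Let $P$ be the conditional law of $(s,\bY)$. Given $s$, the vector $\bY$ is Gaussian with identity covariance and mean
\[
\mu+\frac\theta2\sum_{j\in S}(-1)^{s_j}\big(\xi(\bA_j^0)-\xi(\bA_j^1)\big),\qquad
\mu=\frac\theta2\sum_{j\in S}\big(\xi(\bA_j^0)+\xi(\bA_j^1)\big).
\]
Let $Q$ be the law under which $s$ is uniform and $\bY\sim\mathcal N(\mu,I)$ is independent of $s$. Cross terms vanish when we average over $s$, so
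\[
\mathrm{KL}(P\|Q)=\frac1{2k}\sum_i|D_i\cap S|.
\]
The average of this quantity over $S$ is at most $n\alpha/(2p)$.

We have $W_j=(-1)^{s_j}W_j(\bA^0,\bA^1,\bY)$. So under $Q$, given $\bY$, the magnitudes are fixed and the nonzero entries have independent fair signs. List these signs by decreasing magnitude, breaking ties by index, and continue the list with further fair signs. Let $N_h$ count the negative signs before the $h$th positive one. Then $\EE_Q2^{-N_h}=(2/3)^h$. If $|\hS|=h\ge1$, then \eqref{eq:filter} forces $N_h\le qh$. Therefore
\[
Q(|\hS|=h)\le(2^q\cdot2/3)^h\le0.72^h,\qquad
\EE_Qe^{|\hS|/5}\le\frac{1}{1-0.72\,e^{1/5}}\le e^{2.2}.
\]
The entropy inequality $\EE_Pf\le\mathrm{KL}(P\|Q)+\log\EE_Qe^f$ gives $\EE_P|\hS|\le11+5\,\mathrm{KL}(P\|Q)$. Average over the conditioning variables, divide by $k$, and add $\eta$ for the exceptional event. \qed

\subsection{Proof of Theorem~\ref{th:converse}}\label{app:converse}

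\paragraph{The sampler and the statistic}
Divide the rows into $K(p+1)$ batches of size $n$. Call $K$ of them pilot batches, and assign $K$ batches to each variable. In a pilot batch, put $\tilde X=X$. In a batch assigned to $j$, put $\tilde X_{-j}=X_{-j}$ and draw $\tilde X_j$ afresh given $X_{-j}$. This sampler is exact.

Run the sequential CRT independently on each pilot batch. Let $C$ be the set of variables selected at least $17K/24$ times. In the $h$th batch assigned to $j$, use the knockoff column as $\bX_j^{(1)}$, and draw the other $B-1$ copies from $\bX_{-j}$ with the random seed. Compute the CRT statistics on that batch, and put $V_{jh}=\sgn(T_j^{(0)}-T_j^{(1)})$. Define
\[
W_j=\one\{j\in C\}\,\sgn\Big(\sum_{h=1}^KV_{jh}\Big).
\]
Set $W=0$ on inputs where $\bX$ and $\tX$ differ outside the resampled positions. Exchanging the $j$th columns negates every $V_{jh}$ and does not affect any other batch. So $W$ is a statistic.

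\paragraph{Power}
Let $\pi_j$ be the probability that the sequential CRT selects $j$ on one batch. Since $\pi_j\le\PP(p_j\le c)$, every variable with $\pi_j\ge2/3$ is nonnull. When $p_j\le c$, at most $c(B+1)-1\le cB$ copies outrank the observed column. The copies are exchangeable, so
\[
\EE V_{jh}\ge2(1-c)\pi_j-1,
\]
which is at least $1/5$ if $\pi_j\ge2/3$. Call $j$ \emph{bad} in each of the following three cases, whose probabilities we bound by Hoeffding's inequality.
\begin{enumerate}
\item $\pi_j\ge3/4$ and $j\notin C$. This has probability at most $e^{-K/288}$.
\item $\pi_j\ge2/3$ and $\sum_hV_{jh}\le0$. This has probability at most $e^{-K/50}$.
\item $\pi_j<2/3$ and $j\in C$. With $U\sim\mathrm{Bin}(K,\pi_j)$ and $x=17K/24$, the probability is at most
\[
\frac{\EE[U\one\{U\ge x\}]}{x}=\frac{24\pi_j}{17}\,\PP\big(\mathrm{Bin}(K-1,\pi_j)\ge x-1\big)\le2\pi_je^{-K/1152}.
\]
Here we used $x-1-(K-1)\pi_j\ge K/48$, which holds since $K\ge16$.
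\end{enumerate}
Let $N$ count the bad variables. Since $\sum_j\pi_j\le2k$, we get $\EE N\le6ke^{-K/1152}\le q\delta k/4$.

Let $S_0=\{j:\pi_j\ge3/4\}$, a subset of $S$. The power assumption gives $|S_0|\ge(1-4\delta)k\ge0.6k$. Every member of $S_0$ that is not bad has $W_j=1$, and only bad variables can have $W_j=-1$. If $N\le qk/4$, the ratio in \eqref{eq:filter} at threshold one is at most $(1+N)/(0.6k-N)\le q$. In all cases, therefore, the filter selects at least $|S_0|-4N/q$ nonnulls. The expectation of this quantity is at least $(1-5\delta)k$. \qed

\end{document}
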